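\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Corr}{Corr}

\title{\Large\bf Storage Capacity of Treelike Threshold Networks of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a treelike neural network, every input and every neuron is read only once. Such networks are a standard model of dendritic computation. The number of random labels that they can store per weight has been studied since the late 1980s, but its growth with the number $K$ of branches has remained undetermined. In this paper we determine it for threshold activations with trainable weights and thresholds. With $D$ hidden layers and Gaussian inputs, the capacity per weight is
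\[
  \big(\tfrac12+o(1)\big)\min\big\{(2^D-1)\log_2\log K,\ \log_2K\big\}
\]
as $K\to\infty$, uniformly in $D$. Hence the capacity is unbounded already for one hidden layer, although it stays far below the $\sqrt{\log K}$ law predicted by the replica method. Each further layer roughly doubles it, until it stops at half of the classical counting bound. The result extends to networks with shared filters. The proof relates the capacity to the smallest rotation of the filters that the output can detect.
\end{abstract}

\section{Introduction}

The \emph{storage capacity} of an architecture is the largest number of randomly labelled random inputs, per trainable weight, that it can interpolate with high probability. For a single threshold neuron it equals $2$ \citep{cover,gardner}. The simplest multilayer architectures are \emph{treelike}: the input is split among $K$ branches, each branch is a threshold neuron, and the outputs of the branches are merged along a tree. These networks also model a biological neuron whose dendrites emit local spikes \citep{poirazi}.

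A counting argument of \citet{mitchison} bounds the capacity of a treelike network by $(1+o(1))\log_2K$. For the \emph{tree committee machine}, which takes a majority vote of branches with zero thresholds, a replica calculation of \citet{mz95,mz96} predicts the value $\frac{16}{\pi}\sqrt{\log K}$. Replica calculations give a finite limit for smoother activations. This contrast led \citet{zp} to the hypothesis that dendritic spikes allow the capacity to grow without bound with the number of branches. To our knowledge, no diverging lower bound has been proved for any treelike threshold network, and no upper bound of smaller order than $\log K$ has been proved either. Moreover, a dendritic tree has several levels, and its thresholds need not be zero. We therefore ask:
\begin{center}
\emph{How many labels per weight can a treelike threshold network of a given depth store?}
\end{center}
We answer this question to leading order, for all depths at once. We prove the following.
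\begin{enumerate}
\item \textbf{One hidden layer.} The capacity is $(\frac12+o(1))\log_2\log K$. Thus threshold activations do give unbounded capacity when the thresholds can be tuned. The upper bound covers the tree committee machine, so the $\sqrt{\log K}$ prediction is false for Gaussian inputs.
\item \textbf{Arbitrary depth.} With $D$ hidden layers, this value is multiplied by $2^D-1$, up to a ceiling of $\frac12\log_2K$ (Section~\ref{sec:main}). The ceiling is reached at depth $\log_2\log K-\log_2\log\log K+O(1)$. In particular, no depth attains the counting bound.
\item \textbf{Shared filters.} Appendix~\ref{sec:general} proves a more general statement, in which the branches share $M$ filters, as in a convolutional layer with non-overlapping patches. Up to a loss of two filters, the capacity per distinct weight is given by the same formula.
\end{enumerate}
As is customary, we first let the input dimension of a branch tend to infinity and then let $K$ grow. The results concern the existence of interpolating weights. They do not provide an efficient training algorithm.

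\paragraph{Notation.}
We write $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. The threshold activation is $\sigma(t)=1$ for $t>0$ and $\sigma(t)=0$ otherwise. A neuron \emph{fires} if its output is $1$. A \emph{bit} is a $\{0,1\}$-valued random variable. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Related work}

\paragraph{Treelike networks.}
The first replica analyses of the tree committee machine are due to \citet{bhs} and \citet{engel}. \citet{stojnic} showed that their replica-symmetric values are rigorous upper bounds, which improves on \citet{mitchison} for small $K$. Other activations are treated by \citet{baldassi} and \citet{zp}. If the branches are merged by a parity, which is not a threshold function, the counting bound is predicted to be tight \citep{bhk}.

The earlier result closest to our formula is that of \citet{rubin}. Using methods from statistical physics, they obtained the capacity $\frac12\log_2\log K$ for the tempotron, which behaves like an OR of $K$ neurons with one common filter. Our construction for $D=1$ uses the same mechanism of rarely firing branches. Our upper bound shows that no choice of output weights and thresholds improves on it to leading order. We know of no earlier prediction of the factor $2^D-1$.

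\paragraph{Noise sensitivity.}
The noise sensitivity of Boolean functions was introduced by \citet{bks}. \citet{peres} found its sharp order for threshold functions, and \citet{kane} refined the argument for functions that rarely fire. Our Lemma~\ref{lem:peres} is proved by their method. \citet{nazarov} showed that an intersection of $K$ halfspaces can have Gaussian surface area of order $\sqrt{\log K}$. \citet{mo} constructed monotone functions, including recursive majorities, that are sensitive to noise of rate close to $K^{-1/2}$. These are the scales behind the two ends of our formula. \citet{css} and \citet{kkl} proved that a random restriction makes a threshold function nearly constant. We need a version in which the failure probability is proportional to the firing probability, and prove it in Lemma~\ref{lem:restriction}.

\paragraph{Other techniques.}
Taking the union of detectors that are silent on one class goes back to \citet{baum}; see \citet{dfg} for its use in convolutional threshold networks. We combine a weak second moment bound with concentration as in \citet{frieze}. The averaging over a transitive symmetry in Lemma~\ref{lem:average} is similar to an argument of \citet{gp}.

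\section{Capacity of treelike threshold networks}\label{sec:main}

This section states the result for networks without weight sharing and explains the idea of the proof. The complete proof is in Appendix~\ref{sec:general}.

\begin{definition}[treelike network]
A \emph{treelike threshold network} with $K$ branches and $D$ hidden layers is given by a rooted tree with $K$ leaves, all at distance $D$ from the root. The leaves, or \emph{branches}, form layer $1$, and the root forms layer $D+1$. On the input $x=(x_1,\dots,x_K)\in(\R^n)^K$, branch $k$ outputs
\[
  \sigma(\inp{w_k}{x_k}-b_k),
\]
where $w_k\in\R^n$ is its \emph{filter} and $b_k\in\R$. Every other node outputs $\sigma(\sum_ic_iB_i-t)$, where the $B_i$ are the outputs of its children and $c_i,t\in\R$ are its own parameters. The output of the root is denoted by $F(x)$.
\end{definition}

A node can ignore a child, and a node with one child can copy it. Hence additional branches or layers never reduce the class of functions that can be computed.

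The data consist of independent pairs $(x^\mu,y^\mu)$, $\mu\in[N]$. Each $x^\mu$ is standard Gaussian in $\R^{nK}$, and $y^\mu$ is an independent fair bit. A network \emph{interpolates} the data if $F(x^\mu)=y^\mu$ for all $\mu$. The tree and all parameters may depend on the data. There are $nK$ weights in the first layer, and the number of all other parameters does not depend on $n$. Set
\[
  A(K,D)=\tfrac12\min\big\{(2^D-1)\log_2\log K,\ \log_2K\big\}.
\]

\begin{theorem}[capacity of treelike networks]\label{thm:main}
For every $\eta\in(0,1)$ there is a $K_0$ such that the following holds for all $K\ge K_0$ and $D\ge1$. As $n\to\infty$, the probability that some treelike threshold network with $K$ branches and $D$ hidden layers interpolates the data tends to
\[
  \begin{cases}
    1 & \text{if } N\le(1-\eta)\,A(K,D)\,nK,\\
    0 & \text{if } N\ge(1+\eta)\,A(K,D)\,nK.
  \end{cases}
\]
\end{theorem}

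For $D\ge2$, the lower bound uses the architecture built by Algorithm~\ref{alg}, which does not look at the data. There, $|g|$ is the number of branches of a subnetwork $g$, and $p_j$ is the firing probability of $g_j$ when all filters are unit vectors. Copies of a subnetwork read disjoint sets of branches. The absolute constant $c_0$ comes from Lemma~\ref{lem:amplify}.

\begin{algorithm}
\caption{noise-sensitive tree}\label{alg}
\begin{algorithmic}[1]
\Require number of branches $K$, budget $K_1\le K$, resolution $\theta\in(0,1)$
\Ensure treelike network on at most $K_1$ branches, with the filters left free
\State $L\gets\log K/(\log\log K)^2$, \quad $\kappa\gets c_0^2L$
\State $g_1\gets$ a branch with threshold $\sqrt L$, \quad $\eps_1\gets\theta\sqrt\kappa$, \quad $j\gets1$
\While{$\eps_j<1/(4L)$}
  \State $k\gets\lceil1/(\eps_jp_j)\rceil$, \quad $\lambda\gets kp_j$
  \State $g_{j+1}\gets$ a neuron that fires iff at least $\lambda+\sqrt{L\lambda}$ of $k$ copies of $g_j$ fire
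  \State $\eps_{j+1}\gets\sqrt{\kappa\eps_j}$, \quad $j\gets j+1$
\EndWhile
\State $k\gets$ the largest integer with $m(k)\,k\,|g_j|\le K_1$ \Comment{$m(k)=\lceil(1-p_j)^{-k}\log2\rceil$}\label{line:k}
\State $g\gets$ a neuron that fires iff none of $k$ copies of $g_j$ fires \Comment{the detector}
\State \Return the OR of $m(k)$ copies of $g$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof sketch]
Suppose that rotating every filter by an angle $\theta$ makes the output nearly independent of its old value, while much smaller rotations go unnoticed. Then the network behaves like a list of $\theta^{-nK}$ independent random classifiers, and it stores $\log_2(1/\theta)$ labels per weight.

To find the smallest possible $\theta$, we measure the probability that a neuron changes its output relative to its firing probability. Consider a neuron that fires with probability $e^{-L}$. If its inputs change at rate $\eps$, then it changes at a rate of order at most $\sqrt{L\eps}$, and this order can be attained. A branch obeys the same rule with $\eps=\theta^2$. Neurons that fire with probability far below $1/K$ are irrelevant, so $L$ is at most of order $\log K$. After $D$ layers the rate is $L(\theta^2/L)^{2^{-D}}$. The root is balanced, so it only notices a rate of constant order. This gives $\theta^{-2}\approx L^{2^D-1}$. Independently of the depth, the network is monotone in the output of each branch, which forces $\theta\ge K^{-1/2-o(1)}$.

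For the lower bound, a second moment computation and concentration show that the network of Algorithm~\ref{alg} can fit almost all labels. A few spare branches correct the remaining ones.

For the upper bound, stability under random inputs is not enough. The filters depend on the data, so their fine details could be tuned to the samples. We rule this out by showing that coarsely rounded filters already determine a predictor that rarely abstains and is wrong with probability at most $1/K$. This error is small enough for a union bound over all networks.
\end{proof}

\section{Conclusion}

We have determined the leading order of the storage capacity of treelike threshold networks at every depth. Rarely firing branches make the capacity diverge like $\frac12\log_2\log K$, depth multiplies this by $2^D-1$, and monotonicity caps it at $\frac12\log_2K$. The statement is asymptotic. The width $K_0$ that our proof requires is very large, and we make no claim about biological values of $K$. For subclasses with prescribed thresholds, such as the tree committee machine, the theorem gives only an upper bound. We do not know whether an efficient algorithm can store an unbounded number of labels per weight in a treelike network.

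\appendix

\section{Generalized theory}\label{sec:general}

Let $\cF=\cF(K,D,M)$ be the class of treelike threshold networks with $K$ branches and $D$ hidden layers whose filters take at most $M$ distinct values. After rescaling thresholds, and absorbing constant branches into their parents, we may assume that all filters are unit vectors.

\begin{theorem}[capacity with shared filters]\label{thm:general}
For every $\eta\in(0,1)$ there is a $K_0$ such that the following holds for all $K\ge K_0$, $D\ge1$ and $M\in[K]$. As $n\to\infty$, the probability that some $F\in\cF(K,D,M)$ interpolates the data tends to
\begin{enumerate}
\item[(i)] one, if $M\ge3$ and $N\le(1-\eta)A(K,D)\,n(M-2)$;
\item[(ii)] zero, if $N\ge(1+\eta)A(K,D)\,nM$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows by taking $M=K$ and replacing $\eta$ by $\eta/2$. We prove (i) in Section~\ref{sec:lower} and (ii) in Section~\ref{sec:upper}.

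\subsection{Notation}

We fix $\eta$, assume that $K$ is large in terms of $\eta$, and write $A=A(K,D)$. The symbol $o(1)$ refers to $K\to\infty$ and is uniform in $D$, $M$ and $n$. The symbol $o(n)$ and the phrase \emph{with high probability} refer to $n\to\infty$ with all other parameters fixed. Probabilities of events such as $F\ne F'$ refer to one standard Gaussian input.

Let $\varphi$ be the standard Gaussian density and $Q(b)=\int_b^\infty\varphi$. The ratio $Q/\varphi$ is decreasing, and
\begin{equation}\label{eq:mills}
  bQ(b)\le\varphi(b)\le(1+b)Q(b),\qquad Q(b)\le e^{-b^2/2}\qquad(b\ge0).
\end{equation}

A \emph{pair} consists of two bits $B,B'$ with the same mean $p$. For $0<p<1$, its \emph{decorrelation} is $\eps=1-\Corr(B,B')$. We then have
\begin{equation}\label{eq:pair}
  \Pr(B'=0\mid B=1)=\eps(1-p),\qquad \Pr(B'=1\mid B=0)=\eps p.
\end{equation}
In particular, $\eps\ge\Pr(B'=0\mid B=1)$, or equivalently $\Corr(B,B')\le\Pr(B'=1\mid B=1)$.

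Let $(B_k,B_k')$ be independent pairs with correlations $\rho_k$, and let $g$ be a nonconstant function. The biased Fourier expansion \citep[Chapter~8]{odonnell} gives
\begin{equation}\label{eq:fourier}
  \Corr\big(g(B),g(B')\big)=\sum_{S\ne\emptyset}\pi(S)\prod_{k\in S}\rho_k,
\end{equation}
where $\pi(S)=\hat g(S)^2/\operatorname{Var}g$ is a probability distribution on nonempty sets. If all $\rho_k$ are nonnegative, then this correlation is nonnegative and nondecreasing in each $\rho_k$.

\subsection{Proof of the lower bound}\label{sec:lower}

Lemmas~\ref{lem:amplify} and~\ref{lem:detector} construct a detector that is decorrelated by a small rotation of all its filters. Lemma~\ref{lem:average} handles rotations by unequal angles, and Lemma~\ref{lem:repair} corrects a small number of errors.

Since $A(K,D)$ is constant for $D\ge\log_2\log K$, we may assume that $D\le\lceil\log_2\log K\rceil$. Put
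\[
  \ell=\log\log K,\qquad L=\frac{\log K}{\ell^2},\qquad \delta=(\log K)^{-10},\qquad \theta=2^{-(1-\eta/2)A}.
\]
Then $D\le2\ell$ and
\begin{equation}\label{eq:theta}
  \theta^{-2}=\min\big\{(\log K)^{2^D-1},K\big\}^{1-\eta/2}.
\end{equation}
We compare one network under two choices of unit filters, $(w_k)$ and $(w_k')$, on the same input. We call $\inp{w_k}{w_k'}$ the \emph{overlap} of branch $k$. The two outputs of any neuron form a pair, and pairs from disjoint subtrees are independent.

\begin{lemma}\label{lem:amplify}
There is an absolute constant $c_0\in(0,1)$ with the following properties.
\begin{enumerate}
\item[(a)] If $\theta\sqrt L\le1$, then a branch with threshold $\sqrt L$ and overlap $\sqrt{1-\theta^2}$ has decorrelation at least $c_0\theta\sqrt L$.
\item[(b)] Let $0<p\le1/2$, $0<\eps\le1/(4L)$, $k=\lceil1/(\eps p)\rceil$ and $\lambda=kp$. Consider $k$ independent input pairs with mean $p$ and decorrelation in $[\eps,1]$. The neuron that fires iff at least $\lambda+\sqrt{L\lambda}$ inputs fire has decorrelation at least $c_0\sqrt{L\eps}$.
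\end{enumerate}
In both cases the firing probability lies in $[e^{-9L},e^{-L/3}]$.
\end{lemma}

\begin{proof}
(a) Let $b=\sqrt L$. The bounds on $Q(b)$ follow from \eqref{eq:mills}. The two inner products are $u$ and $u'=\sqrt{1-\theta^2}\,u+\theta z$, with $u,z$ independent standard Gaussians. If $b<u\le b+\theta$ and $z\le-1$, then $u'\le b$. Hence
\[
  \Pr(u>b\ge u')\ge Q(1)\,\theta\,\varphi(b+\theta)\ge c\,\theta\varphi(b)\ge c\,\theta b\,Q(b).
\]

(b) We have $1/\eps\le\lambda\le2/\eps$. Put $a=\sqrt{L/\lambda}$, so that $\sqrt{L\eps/2}\le a\le1/2$. Let $S$ and $S'$ count the firing inputs. The neuron fires iff $S\ge t:=\lceil(1+a)\lambda\rceil$.

Chernoff's bound gives $\Pr(S\ge t)\le e^{-L/3}$. If the inputs had mean $(1+2a)p$, then by Chebyshev's inequality the event $S\ge t$ would have probability at least $1-2/L\ge1/2$. The density of that product measure with respect to the true one has second moment $(1+4a^2p/(1-p))^k\le e^{8L}$. By Cauchy--Schwarz, $\Pr(S\ge t)\ge e^{-8L}/4\ge e^{-9L}$.

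For $t\le j\le k$ we have $k-j\le k(1-p)$, and therefore
\[
  \frac{\Pr(S=j+1)}{\Pr(S=j)}=\frac{(k-j)p}{(j+1)(1-p)}\le\frac\lambda t\le\frac1{1+a}.
\]
Summing a geometric series gives $\Pr(S=t\mid S\ge t)\ge a/2$. By \eqref{eq:fourier}, we may assume that the inputs have decorrelation exactly $\eps$. Condition on an input with $S=t$ and use \eqref{eq:pair}. No zero becomes a one with probability at least $(1-\eps p)^k\ge e^{-4}$. Independently, some one becomes a zero with probability at least $1-(1-\eps/2)^t\ge1-e^{-1/2}$. Thus $\Pr(S'<t\mid S\ge t)\ge ca$, which proves the claim.
\end{proof}

Call a subnetwork \emph{symmetric} if its branches have a common threshold and its output is invariant under a transitive group of permutations of the branch outputs. For a symmetric subnetwork, let $\Gamma(q)$ be the correlation of its two outputs when all overlaps equal $q$.

\begin{lemma}\label{lem:detector}
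Let $K_1\in[K/4,K]$ be an integer. There are an integer $m$ and a symmetric subnetwork $g$, whose top neuron lies in a layer of index at most $D$, such that the firing probability $p$ of $g$ satisfies $0<p\le K^{-\eta/3}$ and
\[
  \log2\le mp\le\log2+p,\qquad (1-o(1))K_1\le m|g|\le K_1,\qquad \Gamma\big(\sqrt{1-\theta^2}\big)\le\delta.
\]
\end{lemma}

\begin{proof}
Put $q=\sqrt{1-\theta^2}$. If $D=1$, let $m=K_1$ and let $g$ be a branch whose threshold $b$ satisfies $Q(b)=(\log2)/m$. Then $b^2\ge\log K$. If both copies of $g$ fire, then the sum of the two inner products exceeds $2b$. Since $Q/\varphi$ is decreasing,
\[
  \Gamma(q)\le\frac{Q\big(b\sqrt{2/(1+q)}\big)}{Q(b)}
  \le\exp\Big(-\frac{b^2}2\cdot\frac{1-q}{1+q}\Big)
  \le e^{-b^2\theta^2/8}\le e^{-(\log K)^{\eta/2}/8}\le\delta .
\]

Now let $D\ge2$ and run Algorithm~\ref{alg}. The resulting detector $g$ is symmetric, because all neurons in one layer compute the same symmetric function of their children.

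\emph{Depth.} The recursion gives $\eps_j=\kappa(\theta^2/\kappa)^{2^{-j}}$. We have $\kappa\ge(\log K)^{1-\eta/2}$, so \eqref{eq:theta} yields $\theta^2/\kappa\ge\kappa^{-2^D}$. Hence $\eps_{D-1}\ge1/\kappa\ge1/L$. The loop therefore ends with some index $J\le D-1$, and $g$ lies in layer $J+1\le D$.

By \eqref{eq:theta} we also have $\theta^{-2}\ge(\log K)^{3/2}\ge L$. Thus Lemma~\ref{lem:amplify} applies inductively. For $j\le J$ it shows that $p_j\in[e^{-9L},e^{-L/3}]$, and that $g_j$ has decorrelation at least $\eps_j$ when all overlaps equal $q$.

\emph{Size.} The neuron $g_{j+1}$ has at most $2e^{9L}/\eps_j$ children, and $\eps_j\ge(\theta^2)^{2^{-j}}$. Since $DL\le2\log K/\ell$,
\[
  |g_J|\le e^{10DL}\theta^{-2}\le K^{1-\eta/2+o(1)}.
\]
In particular, $k=1$ is admissible in line~\ref{line:k}. Let $k$ be the value chosen there, and put $m=m(k)$ and $p=(1-p_J)^k$. The bounds on $mp$ hold by the definition of $m(k)$. From $m\le K$ we get $kp_J\le2\log K$, so $k\le K^{o(1)}$. By maximality,
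\[
  m(k+1)\,(k+1)\,|g_J|>K_1.
\]
As $m(k+1)\le2m$, this gives $m\ge K^{\eta/2-o(1)}$, and so $p\le2/m\le K^{-\eta/3}$. It follows that
\[
  kp_J\ge\tfrac12\log(1/p)\ge\tfrac\eta6\log K.
\]
Thus $1/k$, $1/m$ and $p_J$ are all $o(1)$. Replacing $k$ by $k+1$ therefore changes $m(k)\,k\,|g_J|$ by a factor $1+o(1)$, which shows that $m|g|\ge(1-o(1))K_1$.

\emph{Correlation.} By \eqref{eq:pair} and $\eps_J\ge1/(4L)$,
\[
  \Gamma(q)\le(1-\eps_Jp_J)^k\le\exp\Big(-\frac{\eta\log K}{24L}\Big)=e^{-\eta\ell^2/24}\le\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:average}
Let $g$ be a nonconstant symmetric subnetwork. Then $\Gamma$ is nonnegative and nondecreasing on $[0,1]$. For arbitrary overlaps $q_k\in[-1,1]$, the correlation of the two outputs of $g$ is at most $|g|^{-1}\sum_k\Gamma(|q_k|)$ in absolute value.
\end{lemma}

\begin{proof}
By the Hermite expansion, the correlation $\rho(q)$ of a branch with overlap $q$ is a power series in $q$ with nonnegative coefficients. Hence $|\rho(q)|\le\rho(|q|)$. In \eqref{eq:fourier}, let $\pi_s$ be the total weight of the sets of size $s$. Then $\Gamma(q)=\sum_s\pi_s\rho(q)^s$, which proves the first claim.

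By transitivity, the weight of the sets of size $s$ that contain $k$ does not depend on $k$. It therefore equals $s\pi_s/|g|$. With $\rho_k=\rho(|q_k|)$, the inequality of arithmetic and geometric means gives
\[
  \sum_S\pi(S)\prod_{k\in S}\rho_k
  \le\sum_S\frac{\pi(S)}{|S|}\sum_{k\in S}\rho_k^{|S|}
  =\frac1{|g|}\sum_k\sum_s\pi_s\rho_k^s.\qedhere
\]
\end{proof}

We use the null space property of Gaussian matrices \citep[Chapters~4 and~9]{fr}. It states that there is an absolute constant $C$ such that the following holds whenever $s\le N$ and $n\ge Cs\log(eN/s)$. With probability at least $1-2e^{-n/C}$, every nonzero $v$ in the kernel of a standard Gaussian $n\times N$ matrix satisfies $\|v_T\|_1<\|v_{T^c}\|_1$ for all $T\subset[N]$ with $|T|\le s$.

\begin{lemma}\label{lem:repair}
Let $n\le N\le nK^2$ and fix a branch. With high probability, for every $T\subset[N]$ with $|T|\le n/\log^2K$, some filter and threshold make this branch fire exactly on the samples in $T$.
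\end{lemma}

\begin{proof}
The null space property applies, with $s=\lfloor n/\log^2K\rfloor$, to the matrix whose columns are the $N$ inputs of the branch. Suppose that the convex hulls of the columns in $T$ and in $T^c$ meet. Then there is a kernel vector with $\|v_T\|_1=\|v_{T^c}\|_1=1$, which is impossible. Hence a hyperplane strictly separates the two sets of columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
We may take $N=\lfloor(1-\eta)An(M-2)\rfloor$. Reserve
\[
  R=2+\lfloor(M-2)/\log K\rfloor
\]
branches, each with a filter of its own. This leaves $M'=M-R\ge(1-o(1))(M-2)$ filters. Put $r=\lfloor(K-R)/M'\rfloor\ge1$ and $K_1=rM'\in[K/4,K-R]$. Take $g$, $m$ and $p$ from Lemma~\ref{lem:detector}.

The OR of $m$ copies of $g$ has $K'=m|g|=(1-o(1))rM'$ branches. Assign the $M'$ filters to these branches so that each filter is used at most $r$ times. Denote the resulting network by $F_w$, where $w\in(S^{n-1})^{M'}$.

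\paragraph{Second moment.}
Let $Z$ be the uniform measure of the set of $w$ for which $F_w$ interpolates the data. The labels are independent fair bits, so
\[
  \E Z=2^{-N},\qquad \frac{\E Z^2}{(\E Z)^2}=\E_{w,w'}\big(2\Pr(F_w=F_{w'})\big)^N ,
\]
where $w$ and $w'$ are independent and uniform.

Fix $w$ and $w'$. Let $\rho_1,\dots,\rho_m$ be the correlations of the $m$ detectors, and put $\bar\rho=\frac1m\sum_j|\rho_j|$. Let $P_0=\Pr(F_w=0)=(1-p)^m=\frac12+O(p)$. The detectors are independent, so
\[
  2\Pr(F_w=F_{w'})=2(1-2P_0)+4P_0^2\prod_{j=1}^m\Big(1+\frac{\rho_jp}{1-p}\Big)\le e^{Cp}\,2^{\bar\rho}.
\]
Here we used $mp/(1-p)\le\log2+Cp$. By Lemma~\ref{lem:average},
\[
  \bar\rho\le\frac r{K'}\sum_{a=1}^{M'}\Gamma(|q_a|),\qquad q_a=\inp{w_a}{w_a'}.
\]

The $q_a$ are independent. The variable $1-q_a^2$ has density proportional to $t^{(n-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The substitution $t\mapsto\theta^2t$ shows that $\Pr(1-q_a^2\le\theta^2)\le\theta^{n-1}$. Put $N_1=Nr/K'$, so that $N_1\le(1-\frac34\eta)An$. For large $n$,
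\[
  \E\,2^{N_1\Gamma(|q_a|)}\le2^{\delta N_1}+2^{N_1}\theta^{n-1}
  \le2^{\delta N_1}+\theta^{-1}2^{-\eta An/4}\le2^{\delta N_1+1}.
\]
We have $M'N_1=(1+o(1))N$ and $p/\delta=o(1)$. Hence, for large $n$,
\[
  \Pr(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge e^{-CpN}2^{-M'(\delta N_1+1)}\ge e^{-\delta N}.
\]

\paragraph{Concentration.}
Let $X$ be the minimum over $w$ of the number of samples misclassified by $F_w$. Changing one sample changes $X$ by at most one. By the bounded differences inequality, $X$ exceeds its mean by $t$ or more with probability at most $e^{-2t^2/N}$, and the same bound holds for the lower tail. Since $\Pr(X=0)\ge e^{-\delta N}$, we get $\E X\le N\sqrt{\delta/2}$. Thus, with high probability,
\[
  X\le2\sqrt\delta\,N\le\frac{2n(M-2)}{\log^4K}.
\]

\paragraph{Interpolation.}
Take a minimizing $w$. Split the misclassified samples into groups of size at most $n/\log^2K$, each with a common label. At most $2+\lfloor3(M-2)/\log^2K\rfloor\le R$ groups are needed. By Lemma~\ref{lem:repair}, with high probability each group is the exact firing set of a reserved branch.

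Connect the detectors and these branches to the root, using copying neurons where necessary. Give the root the threshold $1/2$ and give each detector the weight $1$. Give a reserved branch the weight $1$ if its group has label $1$, and the weight $-m$ otherwise. All unused branches receive weight zero and one of the existing filters. The resulting network belongs to $\cF$ and interpolates the data.
\end{proof}

\subsection{Proof of the upper bound}\label{sec:upper}

Lemmas~\ref{lem:peres} and~\ref{lem:rounding} show that rounding the filters rarely changes the output on a random input. Lemmas~\ref{lem:restriction} and~\ref{lem:certificate} construct the abstaining predictor. Lemma~\ref{lem:transfer} carries both estimates over to the sample.

Put $\Lambda=3\log K$. For a bit $B$, let $p(B)=\min\{\Pr(B=0),\Pr(B=1)\}$. We repeatedly use the following way to generate $B$. With probability $2p(B)$ the bit is \emph{active} and is a fair coin. Otherwise it takes its more likely value. Consider a neuron $f$ with independent input bits. Given the set $\mathcal A$ of active inputs, it is a threshold function $f_{\mathcal A}$ of fair coins. By concavity of the minimum,
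\begin{equation}\label{eq:active}
  \E\,p(f_{\mathcal A})\le p(f).
\end{equation}

A Boolean function is \emph{unate} if it is nondecreasing or nonincreasing in each variable. Threshold functions are unate. So is a treelike network, viewed as a function of its branch outputs. For $h\colon\{\pm1\}^m\to\{0,1\}$, let $I(h)$ be the sum over $j$ of the probability that flipping coordinate $j$ of a uniform input $y$ changes $h$. If $h$ is unate, then for a suitable choice of signs in $W=\sum_j\pm y_j$,
\begin{equation}\label{eq:influence}
  I(h)=2\E[hW]=\E[(2h-1)W]\le\sqrt m.
\end{equation}

\begin{lemma}\label{lem:peres}
Let $f$ be a threshold function of a uniform $z\in\{\pm1\}^k$, and let $0<\eps\le1$. Obtain $z'$ by flipping the coordinates of $z$ independently, each with probability at most $\eps/2$. Then
\[
  \Pr\big(f(z)\ne f(z')\big)\le\min\big\{\sqrt\eps,\ \sqrt{8\Lambda\eps}\,p(f)+2e^{-\Lambda}\big\}.
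\]
\end{lemma}

\begin{proof}
Let $m=\lfloor2/\eps\rfloor\ge\max\{2,1/\eps\}$. By \eqref{eq:fourier}, we may increase all flip probabilities to $1/m$. Replacing $f$ by $1-f$ if necessary, we may assume that $\E f=p(f)$.

Assign each coordinate $i$ to an independent uniform block $j(i)\in[m]$. Define the random threshold function $h(y)=f((z_iy_{j(i)})_i)$ on $\{\pm1\}^m$. Flipping one uniformly chosen coordinate of a uniform $y$ produces two arguments of $f$ with the law of $(z,z')$. Hence the probability in question equals $\E I(h)/m$, and \eqref{eq:influence} gives the first bound.

For the second, put $\lambda=\sqrt{2m\Lambda}$. By Hoeffding's inequality,
\[
  I(h)\le2\lambda\,\E_yh+2m\Pr(W>\lambda)\le2\lambda\,\E_yh+2me^{-\Lambda}.
\]
The mean of $\E_yh$ is $p(f)$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:rounding}
Let $F\in\cF$ and $0<\theta\le1$. Obtain $F'$ by replacing each filter by a unit vector at distance at most $\theta$ from it. Put $\eps_j=8\Lambda(\theta^2/(8\Lambda))^{2^{-j}}$.
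\begin{enumerate}
\item[(a)] If $\eps_1\le1$, then $\Pr(F\ne F')\le\eps_1\sqrt K+K^{-2}$.
\item[(b)] If $\eps_D\le1$, then $\Pr(F\ne F')\le\sqrt{\eps_D}+2DK^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The outputs $B,B'$ of a neuron in the two networks have the same mean. Call the neuron \emph{$(\eps,s)$-stable} if $\Pr(B\ne B')\le\eps p(B)+s$.

Consider a branch with threshold $b$ and overlap $q$. The derivative of $\Pr(B=B'=1)$ with respect to $q$ is the bivariate Gaussian density at $(b,b)$, namely $e^{-b^2/(1+q)}/(2\pi\sqrt{1-q^2})$. Integrating from $q$ to $1$ gives
\[
  \Pr(B\ne B')\le\frac{\arccos q}{\pi}\,e^{-b^2/2}\le\frac\theta2\,e^{-b^2/2}.
\]
If $|b|>\sqrt{2\Lambda}$, this is at most $e^{-\Lambda}$. Otherwise it is at most $\theta\sqrt{8\Lambda}\,p(B)$, by \eqref{eq:mills}. Thus every branch is $(\eps_1,e^{-\Lambda})$-stable.

Next, consider independent $(\eps,s_i)$-stable pairs $(B_i,B_i')$ with $\eps\le1$. Reset each $B_i'$ to $B_i$ with a suitable independent probability, so that $\Pr(B_i\ne B_i')\le\eps p(B_i)$. This preserves the means and changes the vector $B'$ with probability at most $\sum_is_i$. The two kinds of disagreement in a pair are equally likely. Hence each modified pair can be generated as follows. An inactive bit is kept, and an active bit is flipped with some probability that is at most $\eps/2$.

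For (a), apply this reduction to the $K$ branches. Given the active set, the network is a unate function of at most $K$ fair coins. Performing the flips one at a time and using \eqref{eq:influence}, we see that they change the output with probability at most $\eps_1\sqrt K/2$. The resetting adds at most $Ke^{-\Lambda}=K^{-2}$.

For (b), apply the reduction to the children of a neuron. If they are $(\eps,s_i)$-stable, then Lemma~\ref{lem:peres} and \eqref{eq:active} show that the neuron is
\[
  \Big(\sqrt{8\Lambda\eps},\ 2e^{-\Lambda}+\sum_is_i\Big)\text{-stable}.
\]
The sequence $\eps_j$ is increasing and satisfies $\eps_{j+1}=\sqrt{8\Lambda\eps_j}$. There are at most $DK$ hidden neurons. By induction, the children of the root are $(\eps_D,s_i)$-stable with $\sum_is_i\le2DKe^{-\Lambda}$. At the root we use the bound $\sqrt\eps$ of Lemma~\ref{lem:peres}.
\end{proof}

The next lemma says that a threshold function is usually almost determined even when a few of its inputs are hidden.

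\begin{lemma}\label{lem:restriction}
Let $f(z)=\sigma(\sum_ic_iz_i-t)$ with $z\in\{\pm1\}^k$ uniform, and let $\eps>0$ satisfy $400\sqrt{\Lambda^3\eps}\le1$. Let $U\subset[k]$ be independent of $z$ and contain each index independently with probability $\eps$. Call $(U,z_{U^c})$ \emph{undecided} if, conditionally on it, both values of $f$ have probability greater than $e^{-\Lambda}$. Then
\[
  \Pr(\text{undecided})\le400\sqrt{\Lambda^3\eps}\;p(f)+13e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
We may assume that all $c_i$ are positive. If $k>1/\eps$, choose $\tau>0$ such that the numbers $a_i=\min\{c_i/\tau,1\}$ satisfy $\sum_ia_i^2=1/\eps$. Otherwise put $\tau=0$ and $a_i=1$ for all $i$. Let $H=\{i:a_i=1\}$ be the set of heavy coordinates.

\emph{The hidden light coordinates contribute little.} We have $\E\exp(\sum_{i\in U}a_i^2)\le e^{e-1}$. Hence
\begin{equation}\label{eq:light}
  \sum_{i\in U}a_i^2\le\Lambda
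\end{equation}
holds except with probability $8e^{-\Lambda}$. Put $Y=\sum_{i\in U\setminus H}c_iz_i$. For every $U$ satisfying \eqref{eq:light}, Hoeffding's inequality gives
\begin{equation}\label{eq:Y}
  \Pr(|Y|>2\Lambda\tau\mid U)\le2e^{-2\Lambda}\le e^{-\Lambda}.
\end{equation}

\emph{A small bias outweighs them.} Let $V$ be independent of $(U,z)$ and contain each $i$ independently with probability $32\Lambda\eps a_i$. Obtain $z^+$ and $z^-$ from $z$ by setting all coordinates in $V\cup(U\cap H)$ to $+1$ and to $-1$, respectively. Put
\[
  X_\pm=\sum_{i\in V\setminus U,\ z_i=\mp1}a_i.
\]
If $\tau>0$, then $\E X_\pm=16\Lambda(1-\eps)\ge8\Lambda$. By Chernoff's bound, both $\tau X_+$ and $\tau X_-$ are at least $4\Lambda\tau$, except with probability $2e^{-\Lambda}$. For $\tau=0$ this holds trivially.

Suppose that these two bounds and \eqref{eq:light} hold, that $|Y|\le2\Lambda\tau$, and that $(U,z_{U^c})$ is undecided. By \eqref{eq:Y}, some completion of $z_{U^c}$ has $f=1$ and a light contribution of at most $2\Lambda\tau$. Therefore
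\[
  t<\sum_{i\notin U}c_iz_i+\sum_{i\in U\cap H}c_i+2\Lambda\tau
  \le\sum_{i\notin U}c_iz_i+\sum_{i\in U\cap H}c_i+Y+2\tau X_+
  \le\sum_ic_iz_i^+ .
\]
Thus $f(z^+)=1$, and in the same way $f(z^-)=0$. Since $f(z^+)\ge f(z^-)$ always holds,
\begin{equation}\label{eq:sandwich}
  \Pr(\text{undecided})\le\E f(z^+)-\E f(z^-)+11e^{-\Lambda}.
\end{equation}

\emph{The bias barely changes probabilities.} The coordinates of $z^\pm$ are independent with means $\pm\nu_i$, where $0\le\nu_i\le33\Lambda\eps a_i$. Hence $v:=\sum_i\nu_i^2\le33^2\Lambda^2\eps\le1/4$. The law of $z^+$ has density $\prod_i(1+\nu_iz_i)$ with respect to the uniform law. The logarithm of this density lies between $\sum_i\nu_iz_i-v$ and $\sum_i\nu_iz_i$. Put
\[
  h=v+\sqrt{2v\Lambda}\le100\sqrt{\Lambda^3\eps}\le\tfrac14 .
\]
By Hoeffding's inequality, the density exceeds $e^h$ with probability at most $e^{-\Lambda}$ under the law of $z^+$. It is below $e^{-h}$ with probability at most $e^{-\Lambda}$ under the uniform law. The same holds for $z^-$. Consequently, for every set $E\subset\{\pm1\}^k$,
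\[
  |\Pr(z^\pm\in E)-\Pr(z\in E)|\le2h\Pr(z\in E)+e^{-\Lambda}.
\]
Let $E$ be the set on which $f$ takes its less likely value. Then $\E f(z^+)-\E f(z^-)\le4h\,p(f)+2e^{-\Lambda}$, and the claim follows from \eqref{eq:sandwich}.
\end{proof}

For each $0<\theta\le1$, fix a $\theta$-net of $S^{n-1}$ with at most $(3/\theta)^n$ points. Let $\cH(\theta)$ be the class of functions
\[
  x\mapsto f(\xi_1,\dots,\xi_K)\in\{0,1,*\}.
\]
Here $f$ is arbitrary, and $\xi_k$ records the position of $\inp{v_k}{x_k}$ in an arbitrary partition of $\R$ into at most three intervals. The vectors $v_k$ belong to the net and take at most $M$ distinct values. The symbol $*$ stands for abstention.

\begin{lemma}\label{lem:certificate}
Let $2^D\le\log K$ and $\theta_1=\Lambda^{-4\cdot2^D}$. For every $F\in\cF$ there is an $\hat F\in\cH(\theta_1)$ with
\[
  \Pr(\hat F=*)\le C/\Lambda\qquad\text{and}\qquad\Pr(\hat F=1-F)\le1/K.
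\]
\end{lemma}

\begin{proof}
Round each filter $w_k$ to a net point $v_k$, using the same point for equal filters. Put $h=\theta_1\sqrt{2\Lambda}$. Let $\xi_k=*$ if $|\inp{v_k}{x_k}-b_k|\le h$, and let $\xi_k=\sigma(\inp{v_k}{x_k}-b_k)$ otherwise.

Give each neuron its own source of auxiliary randomness, independent of everything else. Call a neuron with output $B$ \emph{$(\eps,s)$-certified} if there are $\{0,1,*\}$-valued variables $\hat B$ and $\tilde B$ such that
\begin{itemize}
\item $\hat B$ depends only on the symbols $\xi_k$ and the auxiliary randomness in its subtree;
\item $\tilde B$ depends only on the inputs $x_k$ and the auxiliary randomness in its subtree;
\item $\tilde B\in\{B,*\}$, $\ \Pr(\tilde B=*)\le\eps p(B)$, and $\Pr(\hat B\ne\tilde B)\le s$.
\end{itemize}
Put $\gamma=400^2\Lambda^3$ and $\eps_j=\gamma(\theta_1^2/\gamma)^{2^{-j}}$. This sequence is increasing and satisfies
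\[
  \eps_{j+1}=400\sqrt{\Lambda^3\eps_j},\qquad \eps_{D+1}\le\gamma\,\theta_1^{2^{-D}}=400^2/\Lambda\le1 .
\]

\emph{Branches.} If $|b_k|>\sqrt{2\Lambda}$, let $\tilde B=B$ and let $\hat B$ be the more likely value of $B$. Otherwise let $\hat B=\xi_k$, and let $\tilde B$ equal $*$ if $\xi_k=*$ and equal $B$ if not. In the second case, $\hat B\ne\tilde B$ implies $|\inp{w_k-v_k}{x_k}|>h$, which has probability at most $2e^{-\Lambda}$. Moreover, by \eqref{eq:mills},
\[
  \Pr(\xi_k=*)\le2h\,e^{|b_k|h}\varphi(b_k)\le20\Lambda\theta_1\,p(B)\le\eps_1p(B).
\]
In both cases the branch is $(\eps_1,2e^{-\Lambda})$-certified.

\emph{Induction step.} Consider a neuron in layer $j+1$ with output $B$, whose children are $(\eps_j,s_i)$-certified. Apply the same random map to $\hat B_i$ and $\tilde B_i$. This map replaces a symbol by $*$ with a probability that depends only on the symbol. We choose these probabilities so that afterwards
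\[
  \Pr(\tilde B_i=*,\,B_i=0)=\Pr(\tilde B_i=*,\,B_i=1)=\eps_j\,p(B_i).
\]
This is possible because both probabilities were at most $\eps_jp(B_i)\le p(B_i)$ before. The law of $(B_i,\tilde B_i)$ can now be described as follows. An inactive bit is revealed, and an active bit is hidden with probability $\eps_j$, independently of its value. In particular, given all $\tilde B_i$, the hidden bits are independent fair coins.

Define a rule $\psi$ on strings of symbols. It fills the stars with fair coins, and returns a value $b\in\{0,1\}$ if the neuron then outputs $b$ with probability at least $1-e^{-\Lambda}$. Otherwise it returns $*$. Put $\hat B=\psi((\hat B_i)_i)$ and $T=\psi((\tilde B_i)_i)$. Then
\[
  \Pr(\hat B\ne T)\le\sum_is_i,\qquad \Pr(T=1-B)\le e^{-\Lambda},\qquad \Pr(T=*)\le\eps_{j+1}p(B)+13e^{-\Lambda}.
\]
The last bound follows from Lemma~\ref{lem:restriction}, applied conditionally on the active set, and from \eqref{eq:active}.

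Obtain $\tilde B$ from $T$ in two steps. First replace every wrong value by $B$. Then replace $*$ by $B$ with the smallest independent probability that ensures $\Pr(\tilde B=*)\le\eps_{j+1}p(B)$. We have $\Pr(\tilde B\ne T)\le14e^{-\Lambda}$, so the neuron is $(\eps_{j+1},\,14e^{-\Lambda}+\sum_is_i)$-certified.

\emph{The root.} There are at most $(D+1)K$ neurons. Hence the root is $(\eps_{D+1},s)$-certified with $s=14(D+1)K^{-2}$. Its variable $\hat B$ equals $*$ with probability at most $\eps_{D+1}+s$, and it equals $1-F$ with probability at most $s$. By Markov's inequality, we can fix the auxiliary randomness so that both bounds hold up to a factor of three. The resulting function belongs to $\cH(\theta_1)$.
\end{proof}

The last lemma is the symmetrization argument of \citet{vc} with a large second sample.

\begin{lemma}\label{lem:transfer}
Let $0<3es\le\beta<1$. Let $\mathcal E$ be a class of sets of probability at most $s$ that has at most $\Pi$ traces on any $\lceil N/s\rceil$ points. The probability that some $E\in\mathcal E$ contains at least $\beta N$ of the inputs $x^1,\dots,x^N$ is at most $2\Pi\,(3es/\beta)^{\beta N}$.
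\end{lemma}

\begin{proof}
Extend the sample by independent points to the size $N'=\lceil N/s\rceil$. Suppose that such a set $E$ exists. By Markov's inequality, with probability at least $1/2$ it contains at most $2sN'$ new points, and hence at most $3sN'$ points in total.

Now condition on the unordered extended sample. The original sample is a uniformly random subset of size $N$. With $t=\lceil\beta N\rceil$, it contains at least $t$ points of a given trace of size at most $3sN'$ with probability at most $\binom Nt(3s)^t\le(3es/\beta)^{\beta N}$. A union bound over the traces completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
We may take $N=\lceil(1+\eta)AnM\rceil$, so that $N\le nK^2$. Let $H_2$ be the binary entropy function. Fix $\beta\in(0,1/4)$ and then $s>0$, both depending only on $\eta$, such that
\[
  (1+\eta)\big(1-H_2(2\beta)\big)\ge1+\eta/2,\qquad (3es/\beta)^\beta\le2^{-21}.
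\]
We assume that $K\ge1/s$.

\paragraph{Number of traces.}
Consider at most $KN$ inputs. The number of ways to assign filters to branches does not depend on $n$, and neither does the number of functions of the branch symbols. For fixed filters, the choice of the intervals produces only polynomially many traces. Hence $\cH(\theta)$ has at most
\[
  (3/\theta)^{nM}e^{o(n)}
\]
traces. In $\cF$, the outputs of all branches with a common filter $w$ are determined by the signs of at most $K^2N\le nK^4$ linear forms in $(w,b_1,\dots,b_K)\in\R^{n+K}$. By the Sauer--Shelah lemma, there are at most $(eK^4)^{n+K}$ possibilities for these outputs. Thus $\cF$ has at most $K^{5nM}$ traces for large $n$.

\paragraph{Rounding on the sample.}
For a resolution $\theta_0$, let $F_0\in\cF\cap\cH(\theta_0)$ be the network obtained from $F$ by rounding its filters to the $\theta_0$-net. We claim that there is a $\theta_0$ with $\log_2(3/\theta_0)=(1+o(1))A$ such that, with high probability,
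\begin{equation}\label{eq:close}
  \#\{\mu\in[N]:F(x^\mu)\ne F_0(x^\mu)\}\le2\beta N\qquad\text{for all }F\in\cF.
\end{equation}

Suppose first that $A=\frac12\log_2K$, and take $\theta_0=1/(\sqrt K\log K)$. Lemma~\ref{lem:rounding}(a) gives $\Pr(F\ne F_0)=o(1)\le s$. The sets $\{F\ne F_0\}$ have at most $K^{10nM}\le2^{20N}$ traces. By Lemma~\ref{lem:transfer}, the claim \eqref{eq:close} fails with probability at most $2\cdot2^{-N}$.

Otherwise $A=\frac12(2^D-1)\log_2\log K$ and $2^D\le\log K$. Define $\theta_0$ by
\[
  \theta_0^2=8\Lambda\Big(\frac{s^2}{32\Lambda}\Big)^{2^D}.
\]
Then $\log_2(3/\theta_0)=\frac12(2^D-1)\log_2\Lambda+O_\eta(2^D)=(1+o(1))A$. In Lemma~\ref{lem:rounding} we have $\eps_D=s^2/4$, so $\Pr(F\ne F_0)\le s/2+o(1)$. Take $\hat F\in\cH(\theta_1)$ from Lemma~\ref{lem:certificate}, and note that $\log_2(3/\theta_1)\le17A$. We have
\[
  \{F\ne F_0\}\subset\{\hat F\ne F_0\}\cup\{\hat F=1-F\}.
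\]

The sets $\{\hat F\ne F_0\}$ have probability at most $s/2+o(1)\le s$. Their number of traces is at most
\[
  (3/\theta_0)^{nM}(3/\theta_1)^{nM}e^{o(n)}\le2^{20N}.
\]
By Lemma~\ref{lem:transfer}, with high probability none of them contains $\beta N$ samples.

The sets $\{\hat F=1-F\}$ have probability at most $1/K$ and at most $K^{5nM}2^{20N}$ traces. Apply Lemma~\ref{lem:transfer} with $1/K$ in place of $s$, and use $nM\le N/A$. One of these sets contains $\beta N$ samples with probability at most
\[
  2\Big(2^{20}(3e/\beta)^\beta K^{5/A-\beta}\Big)^N.
\]
Since $A\to\infty$ with $K$, the expression in parentheses is less than one for large $K$. This proves \eqref{eq:close}.

\paragraph{Counting labellings.}
Suppose that \eqref{eq:close} holds and that some $F\in\cF$ interpolates the data. Then the label vector lies within Hamming distance $2\beta N$ of a $\{0,1\}$-valued trace of $\cH(\theta_0)$. The labels are uniform and independent of the inputs, so this has probability at most
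\[
  (3/\theta_0)^{nM}e^{o(n)}\,2^{-(1-H_2(2\beta))N}\le2^{-(\eta/2-o(1))AnM+o(n)}.
\]
For large $K$, this tends to zero as $n\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Baldassi et~al.(2019)]{baldassi}
C.~Baldassi, E.~M. Malatesta, and R.~Zecchina. Properties of the geometry of solutions and capacity of multilayer neural networks with rectified linear unit activations. \emph{Phys. Rev. Lett.}, 123:170602, 2019.

\bibitem[Barkai et~al.(1990)]{bhk}
E.~Barkai, D.~Hansel, and I.~Kanter. Statistical mechanics of a multilayered neural network. \emph{Phys. Rev. Lett.}, 65:2312, 1990.

\bibitem[Barkai et~al.(1992)]{bhs}
E.~Barkai, D.~Hansel, and H.~Sompolinsky. Broken symmetries in multilayered perceptrons. \emph{Phys. Rev. A}, 45:4146, 1992.

\bibitem[Baum(1988)]{baum}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity}, 4:193--215, 1988.

\bibitem[Benjamini et~al.(1999)]{bks}
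I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90:5--43, 1999.

\bibitem[Chen et~al.(2018)]{css}
R.~Chen, R.~Santhanam, and S.~Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. \emph{Theory of Computing}, 14, 2018.

\bibitem[Cover(1965)]{cover}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, 14:326--334, 1965.

\bibitem[Dirksen et~al.(2026)]{dfg}
S.~Dirksen, P.~Finke, and P.~Geuchen. Memorization capacity of invariant convolutional neural nets. arXiv:2610.38938, 2026.

\bibitem[Engel et~al.(1992)]{engel}
A.~Engel, H.~K\"ohler, F.~Tschepke, H.~Vollmayr, and A.~Zippelius. Storage capacity and learning algorithms for two-layer neural networks. \emph{Phys. Rev. A}, 45:7590, 1992.

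\bibitem[Foucart and Rauhut(2013)]{fr}
S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Frieze(1990)]{frieze}
A.~M. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81:171--175, 1990.

\bibitem[Galicza and Pete(2024)]{gp}
P.~Galicza and G.~Pete. Sparse reconstruction in spin systems I: iid spins. \emph{Israel J. Math.}, 2024.

\bibitem[Gardner(1988)]{gardner}
E.~Gardner. The space of interactions in neural network models. \emph{J. Phys. A}, 21:257--270, 1988.

\bibitem[Kabanets et~al.(2017)]{kkl}
V.~Kabanets, D.~M. Kane, and Z.~Lu. A polynomial restriction lemma with applications. In \emph{STOC}, 2017.

\bibitem[Kane(2014)]{kane}
D.~M. Kane. The average sensitivity of an intersection of half spaces. In \emph{STOC}, 2014.

\bibitem[Mitchison and Durbin(1989)]{mitchison}
G.~J. Mitchison and R.~M. Durbin. Bounds on the learning capacity of some multi-layer networks. \emph{Biol. Cybern.}, 60:345, 1989.

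\bibitem[Monasson and Zecchina(1995)]{mz95}
R.~Monasson and R.~Zecchina. Weight space structure and internal representations: a direct approach to learning and generalization in multilayer neural networks. \emph{Phys. Rev. Lett.}, 75:2432, 1995.

\bibitem[Monasson and Zecchina(1996)]{mz96}
R.~Monasson and R.~Zecchina. Learning and generalization theories of large committee-machines. arXiv:cond-mat/9601122, 1996.

\bibitem[Mossel and O'Donnell(2003)]{mo}
E.~Mossel and R.~O'Donnell. On the noise sensitivity of monotone functions. \emph{Random Structures Algorithms}, 23:333--350, 2003.

\bibitem[Nazarov(2003)]{nazarov}
F.~Nazarov. On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2003.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

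\bibitem[Peres(2004)]{peres}
Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem[Poirazi et~al.(2003)]{poirazi}
P.~Poirazi, T.~Brannon, and B.~W. Mel. Pyramidal neuron as two-layer neural network. \emph{Neuron}, 37:989--999, 2003.

\bibitem[Rubin et~al.(2010)]{rubin}
R.~Rubin, R.~Monasson, and H.~Sompolinsky. Theory of spike timing-based neural classifiers. \emph{Phys. Rev. Lett.}, 105:218102, 2010.

\bibitem[Stojnic(2023)]{stojnic}
M.~Stojnic. Capacity of the treelike sign perceptrons neural networks with one hidden layer -- RDT based upper bounds. arXiv:2312.08244, 2023.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.

\bibitem[Zavatone-Veth and Pehlevan(2021)]{zp}
J.~A. Zavatone-Veth and C.~Pehlevan. Activation function dependence of the storage capacity of treelike neural networks. \emph{Phys. Rev. E}, 103:L020301, 2021. arXiv:2007.11136.

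\end{thebibliography}

\end{document}
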